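# The Price of Weak Connectivity in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a strongly-connected network, suitable combination weights let all agents match a centralized solution at once. This paper determines how much of that property survives when information flows in one direction. Each receiving agent is compared with a fusion center that optimally weights the sending sub-networks upstream of it. Any single agent can be made to match this benchmark. We show that serving all $N$ agents with one left-stochastic combination matrix costs a factor $\Theta(N/\log N)$ in mean-square error in the worst case, even when the graph and all noise levels are known. The lower bound holds on planar graphs of bounded degree, and the upper bound is constructive. Negative weights and additional messages do not remove the obstruction: on some networks with identical sources, every linear strategy with a bounded number of signals per agent leaves most agents a polynomial factor away from their benchmarks. In contrast, periodic switching of nonnegative weights brings the time-averaged error of every agent arbitrarily close to its benchmark on every graph.

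**Index Terms**—Weakly-connected graphs, diffusion strategies, combination policies, leader-follower relationship, mean-square deviation, performance limits.

## I. Introduction

Consider $N$ networked agents that estimate a common parameter from streaming data by alternating stochastic-gradient steps with local averaging. When the graph is strongly connected and the step-sizes are small, all agents attain the same mean-square deviation (MSD). The topology affects this value only through the Perron vector of the combination matrix, and a good choice of weights lets every agent match a weighted centralized solution [2]–[4]. No agent has to be sacrificed for another.

Ying and Sayed [1] analyzed weakly-connected networks, in which some sub-networks, the leaders, send information without receiving any. They proved that the data of a receiving agent $k$ are masked, and that its performance is

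$$\mathrm{MSD}_k=\sum_{s=1}^S c_k^2(s)\,\mathrm{MSD}_s, \tag{1}$$

where $c_k$ is a probability vector over the $S$ leaders determined by the combination matrix. Expression (1) evaluates a given matrix. It leaves open whether some matrix lets every receiving agent make good use of the information that reaches it. Restoring strong connectivity is the remedy emphasized in [1], but that is impossible when the links are inherently one-way.

The subject of this article is this design question. We define the *loss* of an agent as the ratio of (1) to its minimum over all weightings of the leaders upstream of the agent. Three results are established.

1. For fixed nonnegative weights, the smallest loss that can be guaranteed to all agents on all networks is $\Theta(N/\log N)$ (Theorem 1). Copying the best upstream leader already guarantees loss $N$, so optimal design improves on that guarantee by exactly a logarithmic factor.
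2. For arbitrary linear strategies with $B$ signals per agent, there are networks on which three quarters of all agents have loss $\Omega(N^{1/13}B^{-21/13})$ (Theorem 2).
3. With periodically switched nonnegative weights, every agent on every network can have time-averaged loss arbitrarily close to one (Theorem 3).

The closest work on weight design over weak graphs is [5], which gives conditions under which prescribed limiting beliefs can be imposed on the receiving agents of a given network. It does not bound the loss in accuracy over all networks. The harm caused by a source that is heard along many paths is well known in social learning [6], [7]. Stolarczyk *et al.* [8] relate information loss in feedforward networks to overlapping neighborhoods. Dasaratha and He [9] show that the loss can be almost total, and one stage of our lower-bound network is essentially their Example 2. A related model with distributed features appears in [10]. In [8]–[10], however, each agent optimizes its own estimate. A designer can instead ask some agents to accept a larger error for the benefit of others, which reduces the loss on a single such stage to $O(\sqrt N)$. Our lower bounds hold against all such designs, and our upper bounds apply to all graphs. The proof of Lemma 4 borrows two ideas: greedy covering [11], and the removal of the ancestors and descendants of a pivot node, as in reachability algorithms [12].

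*Notation*: Random quantities are in boldface, $\|\cdot\|$ is the Euclidean norm, and $e_s$ is the $s$-th basis vector. For a vector $v$ and an index set $D$, we write $v_D$ for the restriction of $v$ to $D$ and $v(D)$ for the sum of its entries over $D$. Node $\ell$ is *upstream* of node $k$, and $k$ is *downstream* of $\ell$, if $\ell=k$ or a directed path leads from $\ell$ to $k$. Numerical constants are not optimized.

## II. Weakly-Connected Networks

### A. Network Model

We first recall the setting of [1]. The agents are the nodes of a directed graph, and $\mathcal N_k$ consists of $k$ and the agents with a link into $k$. A strongly connected component that receives no link from outside is a *leader*. The leaders are numbered $s=1,\ldots,S$. All other agents are *followers*, and we assume there is at least one. The agents run the diffusion strategy

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\tau_k\widehat{\nabla J}_k(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}(i)\,\boldsymbol\psi_{\ell,i}, \tag{2}$$

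where $\mu$ is small and the $\tau_k\in(0,1]$ are constants. We consider the favorable case in which all leaders estimate the same vector $w^o$, and write $\widetilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$.

**Assumption 1.**

(a) The weights inside each leader form a fixed primitive left-stochastic matrix. The data and initial conditions of different leaders are independent.

(b) The initial iterates have finite second moments, and for some constant $\kappa$,
$$\mathbb E\|\widehat{\nabla J}_k(\boldsymbol w_{k,i-1})\|^2\le\kappa\,(1+\mathbb E\|\boldsymbol w_{k,i-1}\|^2).$$

(c) There are constants $\pi_s>0$ such that every agent $k$ in leader $s$ satisfies
$$\limsup_{i\to\infty}\|\mathbb E\widetilde{\boldsymbol w}_{k,i}\|=O(\mu),\qquad \limsup_{i\to\infty}\Big|\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2-\frac{\mu}{\pi_s}\Big|=o(\mu).$$

Part (c) is the usual conclusion of the theory for strongly-connected networks [2], with $\mathrm{MSD}_s=\mu/\pi_s$. We call $\pi_s$ the *precision* of leader $s$. Every positive value can occur: a single agent with $\tau_k=1$ that estimates a scalar mean by the LMS recursion in noise of variance $\sigma^2$ has precision $2/\sigma^2$.

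### B. Combination Policies

A *policy* specifies the weights $a_{\ell k}(i)$ used by the followers. These are real numbers that sum to one over $\ell\in\mathcal N_k$ and are periodic in $i$ with some period $T$. They may depend on the entire graph and on all precisions, but not on $\mu$ or on the data. We require the product over one period of the follower-to-follower blocks of the combination matrices to have spectral radius less than one.

A policy is *convex* if its weights are nonnegative, and *fixed* if $T=1$. Fixed convex policies are the left-stochastic matrices considered in [1]. For them, the spectral condition says that every follower is reached from some leader along links with positive weights.

## III. Steady-State Performance

### A. Influence Vectors

Set $c_{\ell,i}=e_s$ for every agent $\ell$ in leader $s$. The *influence vectors* of the followers are the unique periodic solution of

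$$c_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}(i)\,c_{\ell,i-1}. \tag{3}$$

By the spectral condition, recursion (3) approaches this solution from any initial condition. Let $\mathcal U_k$ be the set of leaders upstream of $k$. Starting (3) from probability vectors supported on the sets $\mathcal U_k$ shows that $c_{k,i}$ is supported on $\mathcal U_k$, that its entries sum to one, and that they are nonnegative for convex policies.

The next statement extends (1) to all policies.

**Lemma 1 (MSD Performance).** *Under Assumption 1, every policy satisfies*

$$\limsup_{i\to\infty}\Big|\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2-\mu\sum_{s}\frac{c_{k,i}^2(s)}{\pi_s}\Big|=o(\mu).$$

*Proof:* See Appendix A. ∎

### B. Centralized Benchmark

Let $\Pi_k=\pi(\mathcal U_k)$ be the total precision upstream of $k$. By the Cauchy–Schwarz inequality, a fusion center that combines these leaders with scalar weights attains at best the MSD $\mu/\Pi_k$, using the weights $\pi_s/\Pi_k$. We therefore define the loss of follower $k$ by

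$$\gamma_{k,i}=\Pi_k\sum_s\frac{c_{k,i}^2(s)}{\pi_s}\ \ge1,\qquad \gamma_k=\frac1T\sum_{i=1}^T\gamma_{k,i}. \tag{4}$$

The benchmark of any one follower can be attained within the network.

**Lemma 2 (Serving One Follower).** *For every follower $k$, some fixed convex policy gives $\gamma_k=1$.*

*Proof:* We describe the construction for any nonempty $U\subseteq\mathcal U_k$, since it will be reused. For each follower $\ell\ne k$ upstream of $k$, select the first link of a shortest path from $\ell$ to $k$. For each $s\in U$, select one link from $s$ to a follower upstream of $k$. The selected links form a tree directed toward $k$. Discard the followers that no leader in $U$ feeds through this tree.

Let each remaining follower weight its children in proportion to the total precision that feeds them. By induction, a follower fed by $D\subseteq U$ has

$$c(s)=\frac{\pi_s}{\pi(D)}\quad(s\in D),\qquad \sum_s\frac{c^2(s)}{\pi_s}=\frac1{\pi(D)}. \tag{5}$$

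Now take $U=\mathcal U_k$, and let every follower outside the tree copy a neighbor that is closer to the set of leaders. ∎

The *price* of a network is the infimum of $\max_k\gamma_k$ over all fixed convex policies. We denote by $\mathcal P(N)$ the supremum of the price over all networks with at most $N$ agents and all precisions. By Lemma 2, a price above one is caused only by conflicts among the followers.

### C. Reduction to Acyclic Graphs

Contracting each strongly connected component to a node gives an acyclic graph whose sources are the leaders. An *averaging rule* on an acyclic graph assigns $c_s=e_s$ to each source. To every other node $v$ it assigns a convex combination $c_v$ of the vectors of the nodes with a link into $v$, which we call its in-neighbors.

**Lemma 3 (Contraction of Components).** *For every averaging rule on the contracted graph, there is a sequence of fixed convex policies under which the influence vector of each agent converges to the vector assigned to its component.*

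*Proof:* See Appendix B. ∎

In particular, the price is one if all links between followers are two-way, because each contracted group of followers then listens directly to all of its leaders.

## IV. Fixed Combination Policies

We now determine the order of $\mathcal P(N)$. The upper bound rests on the following fact: one rule can give a polynomial gain simultaneously to all nodes that hear many sources.

**Lemma 4 (Simultaneous Cooperation Gain).** *Let $N\ge3$, let $g\ge2$ be an integer, and set*

$$n_0=6\,(g^4N^2\ln N)^{1/3}. \tag{6}$$

*Every acyclic graph with at most $N$ nodes has an averaging rule such that $\|c_v\|^2\le1/g$ for every node $v$ with at least $n_0$ upstream sources.*

*Proof:* See Appendix C. ∎

**Theorem 1 (Price of Weak Connectivity).** *For all sufficiently large $N$,*

$$\frac{N}{165\ln N}\ \le\ \mathcal P(N)\ \le\ \frac{16\,N}{\ln N}. \tag{7}$$

*Proof of the lower bound:* Fix an integer $m\ge1$ and let $L=2^m$. The network starts with a single-agent leader $h_0$ of precision one. Stage $j=1,\ldots,m$ consists of $28L$ *relays* and one *hub* $h_j$. Each relay listens to $h_{j-1}$ and to a private single-agent leader of precision $8^{j-1}/(4L)$. The hub listens to the relays of its stage. Stage $j$ adds total precision $7\cdot8^{j-1}$, so $\Pi_{h_j}=8^j$. The number of agents is $1+m(56L+1)\le57mL$.

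We show that every convex policy, fixed or not, satisfies

$$\max_{k,i}\gamma_{k,i}\ge L. \tag{8}$$

We may assume that all relays have loss at most $L$ at all times. If a relay in stage $j$ gives influence $\lambda$ to its private leader, then by (4) its loss is at least

$$8^{j-1}\cdot\frac{\lambda^2}{8^{j-1}/(4L)}=4L\lambda^2.$$

Hence $\lambda\le1/2$.

Let $z_j$ be the minimum over time of the influence of leader $h_0$ on agent $h_j$, so that $z_0=1$. Unrolling the self-loop in (3) shows that the vector of a relay in stage $j$ is a convex combination of its private basis vector and the vectors taken by $h_{j-1}$. The private basis vector has coefficient $\lambda$, because the private leader is not upstream of $h_{j-1}$. Likewise, the vector of $h_j$ is a convex combination of the vectors taken by its relays. It follows that $z_j\ge z_{j-1}/2$, and therefore

$$\gamma_{h_m,i}\ge 8^m z_m^2\ge 8^m4^{-m}=L.$$

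This proves (8).

Finally, choose the largest $m$ with $57m2^m\le N$. Then $N<114(m+1)L\le114L\log_2N$, which gives $L>N/(165\ln N)$.

*Proof of the upper bound:* By Lemma 3, it suffices to construct an averaging rule on the contracted graph. Put $L=16N/\ln N$ and $g=\lceil N^{1/8}\rceil$, so that $e^{2N/L}\le g$. With $n_0$ as in (6), for large $N$ we have

$$n_0g=O\big(N^{23/24}(\ln N)^{1/3}\big)\le L/2. \tag{9}$$

Order the leaders so that $\pi_1\le\cdots\le\pi_S$, and let $\sigma_j=\pi_1+\cdots+\pi_j$, with $\sigma_0=0$. Split this list into consecutive *bands* by starting a new band at each index $j$ for which $\sigma_{j-1}\le L\pi_j/2$.

Consider a band whose first member has precision $a$. The earlier bands have total precision at most $La/2$, so the partial sum at the first member is at most $(La/2)(1+2/L)$. Every later member $j$ satisfies $\pi_j<2\sigma_{j-1}/L$, and thus $\sigma_j<(1+2/L)\sigma_{j-1}$. A band has at most $N$ members. Consequently, throughout the band,

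$$\sigma_j\le\frac{La}2e^{2N/L}\le\frac{Lga}2,\qquad a\le\pi_j\le ga. \tag{10}$$

Assign each node to the last band that contains one of its upstream leaders. The assigned band cannot decrease along a link. Hence any path from a leader of a band to a node assigned to that band stays among the nodes assigned to it. These nodes induce an acyclic graph whose sources are exactly the leaders of the band. Apply Lemma 4 to each induced graph, and put zero weight on links between different bands.

Let $v$ be assigned to the band considered above, and let $n_v$ be the number of leaders of that band upstream of $v$. Since $c_v$ is supported on the band, $\gamma_v\le\Pi_v\|c_v\|^2/a$. There are two cases.

- If $n_v<n_0$, then (9) and (10) give $\Pi_v\le La/2+n_0ga\le La$. Since $\|c_v\|\le1$, we get $\gamma_v\le L$.
- If $n_v\ge n_0$, then $\|c_v\|^2\le1/g$ and $\Pi_v\le Lga/2$, so $\gamma_v\le L/2$.

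This completes the proof. ∎

The lower bound has a simple interpretation. A relay cannot give much influence to its weak private leader without harming itself. Collectively, however, the private leaders hold most of the information that the hub needs. Each stage doubles the mismatch while adding only $O(L)$ agents.

High degrees play no role. The links from each hub to its outgoing relays, and from the relays to the next hub, can be replaced by binary trees of followers. This at most doubles the number of agents and leaves the argument unchanged. The price is therefore $\Omega(N/\log N)$ even on planar graphs with in-degrees and out-degrees at most two.

The extreme case does require unequal leaders, although a polynomial price persists without them.

**Corollary 1 (Comparable Leaders).** *If all precisions lie within a factor $\Lambda$ of each other, the price is $O(\Lambda N^{6/7}(\ln N)^{1/7})$. There are networks with identical leaders whose price is $\Omega(\sqrt N)$.*

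*Proof:* Under the rule of Lemma 4,
$$\gamma_v\le\Lambda|\mathcal U_v|\,\|c_v\|^2\le\Lambda\max\{n_0,N/g\}.$$
Take $g=\lceil(N/\ln N)^{1/7}\rceil$ and apply Lemma 3. The lower bound is derived at the end of Section VII. ∎

## V. General Linear Strategies

The lower bound in Theorem 1 uses two features of diffusion: the weights are nonnegative, and each agent broadcasts its own estimate. We now drop both.

Consider a three-layer network in which *relays* listen to leaders of unit precision and *terminals* listen to relays. A *linear strategy of width $B$* assigns to each relay a subspace of $\mathbb C^S$ of dimension at most $B$, whose vectors are supported on the leaders that the relay hears. This subspace is the span of the combinations that the relay broadcasts. Each terminal $k$ then chooses a vector $c$, with entries summing to one, from the sum of the subspaces of its relays. As in (4), its loss is $|\mathcal U_k|\,\|c\|^2$. No accuracy is required of the relays.

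Unrolling the self-loops in (3) shows that every policy of period $T\le B$, with weights of either sign, is such a strategy at each time instant.

**Theorem 2 (Limit of Linear Strategies).** *For all integers $B,L\ge1$, there is a three-layer network with identical leaders and $O(B^{21}L^{13})$ agents on which every linear strategy of width $B$ leaves at least three quarters of all agents with loss at least $L$.*

*Proof:* See Appendix D. ∎

In the construction, the leaders are the points of a finite affine space and the relays are its planes. Each terminal hears many planes through one line, so the points of that line are overcounted. A relay serves too many different lines to correct for most of them.

Time-invariant filtering does not avoid this limit. Suppose that the leaders emit a common scalar signal plus independent errors with a common spectrum. Let each relay broadcast $B$ outputs of stable linear time-invariant filters, and let each terminal filter what it receives so as to have a prescribed response $H(\omega)$ to the common signal. Theorem 2 applies at each frequency where $H(\omega)\ne0$. Integrating over frequency shows that the noise power, averaged over the terminals, is at least $3L/4$ times that obtained by applying $H$ to the mean of a terminal's upstream leaders.

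## VI. Switching Combination Policies

Time variation over a sufficiently long period removes the conflict. It needs no additional state variables or messages beyond those in (2).

**Theorem 3 (Optimality of Switching).** *For every network with $N$ agents and every $0<\epsilon\le1/2$, there is a convex policy of period $T=\lceil2N^3/\epsilon^2\rceil$ under which $\gamma_k\le1+3\epsilon$ for all followers.*

*Proof:* At each instant at most one follower combines, and all others hold their values by using $a_{kk}(i)=1$. In each period, treat the strongly connected components of followers one at a time, each before all other components upstream of it.

To treat a component $C$, pick $k\in C$ and let

$$U=\{s\in\mathcal U_k:\ \pi_s\ge\epsilon\Pi_k/N\}.$$

Then $\pi(U)\ge(1-\epsilon)\Pi_k$. Build the tree of Lemma 2 for $k$ and $U$, and let its followers combine once each, children before parents. Then let the other members of $C$ copy the result from $k$ along a spanning tree of $C$. This takes at most $2N$ instants. By (5), all members of $C$ now have loss at most $1/(1-\epsilon)\le1+2\epsilon$.

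No component treated later is downstream of $C$, so the members of $C$ hold their values for the rest of the period. All components are finished within $2N^2$ instants. Moreover, the final vectors do not depend on the followers' vectors at the start of the period. The product of the follower-to-follower blocks is therefore zero, and the spectral condition holds.

It remains to bound the loss of a follower $\ell$ that has combined in the tree of some $k$ and holds the result. It is fed by a nonempty set $D\subseteq U$, and $\Pi_\ell\le\Pi_k$. By (5), its loss is $\Pi_\ell/\pi(D)\le N/\epsilon$. Thus no loss ever exceeds $N/\epsilon$, and

$$\gamma_\ell\le1+2\epsilon+\frac{2N^2}{T}\cdot\frac N\epsilon\le1+3\epsilon.\qquad∎$$

Both the time averaging and a long period are necessary. By (8), on the network of Theorem 1 every convex policy has some instantaneous loss $\Omega(N/\log N)$, and hence some average loss $\Omega(N/(T\log N))$. By Theorem 2, a bounded loss requires a period polynomial in $N$ even with negative weights. Note also that Lemma 1 lets $\mu\to0$ with $T$ fixed, so the switching must be fast relative to the adaptation.

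## VII. A Worked Example

We illustrate the results on a single stage, for which the price can be found exactly. Let $Q\ge1$ be an integer. There is one leader of precision $Q$. Each of $Q^2$ relays listens to it and to a private leader of precision one. A hub listens to all the relays.

Under a fixed convex policy, a relay that gives influence $\lambda$ to its private leader has loss

$$f(\lambda)=(Q+1)\Big(\lambda^2+\frac{(1-\lambda)^2}{Q}\Big).$$

The total influence $t$ of the private leaders on the hub is a convex combination of the relays' values of $\lambda$. The loss of the hub is at least

$$(Q+Q^2)\Big(\frac{(1-t)^2}{Q}+\frac{t^2}{Q^2}\Big)=f(1-t),$$

with equality for symmetric weights. The function $f$ increases on $[1/2,1]$, and either some relay has $\lambda\ge1/2$ or $1-t>1/2$. The price is therefore exactly

$$f(1/2)=\frac{(Q+1)^2}{4Q}.$$

A switching policy does much better. The relays use their own optimum $\lambda=1/(Q+1)$, except at one instant per period, when they use $\lambda=Q/(Q+1)$. The hub averages them at the next instant and then holds its value. For $Q=20$, which gives $N=802$, the formulas yield the following losses.

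| Policy | Relay | Hub |
|---|---|---|
| Each agent optimizes its own estimate | 1 | 19.05 |
| Fixed policy designed for the hub | 19.05 | 1 |
| Best fixed policy | 5.51 | 5.51 |
| Switching with $T=100$ | 1.18 | 1 |

Finally, replace the strong leader by a follower that listens to $Q$ leaders of precision one. The values $f(\lambda)$ and $f(1-t)$ remain lower bounds on the losses. This network has identical leaders, $2Q^2+Q+2$ agents, and price above $Q/4$, which completes the proof of Corollary 1.

## VIII. Concluding Remarks

We determined the worst-case cost of one-way links for diffusion with a fixed left-stochastic matrix. Although each follower can match its centralized benchmark, serving all of them together costs a factor $\Theta(N/\log N)$. A polynomial cost remains for all linear strategies of bounded width, while periodic switching removes it on time average.

Two exponents remain undetermined. For identical leaders, the exponent of the worst-case price lies between $1/2$ and $6/7$. The exponent $1/13$ in Theorem 2 is not claimed to be sharp. The lower bounds also do not cover data-dependent weights or nonlinear messages, such as the duplicate-insensitive sketches of [13].

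## Appendix A: Proof of Lemma 1

For a random vector, write $\|\boldsymbol x\|_2=(\mathbb E\|\boldsymbol x\|^2)^{1/2}$. Order symbols for random vectors refer to this norm and hold for all sufficiently large $i$.

Consider leader $s$, with combination matrix $A_s$ and Perron vector $p$, and define the centroid $\boldsymbol x_{s,i}=\sum_\ell p_\ell\boldsymbol w_{\ell,i}$. By Assumption 1(b)–(c), the increments $\boldsymbol\psi_{\ell,i}-\boldsymbol w_{\ell,i-1}$ of its agents are $O(\mu)$. Hence $\boldsymbol x_{s,i}-\boldsymbol x_{s,i-1}=O(\mu)$.

The deviations $\boldsymbol w_{\ell,i}-\boldsymbol x_{s,i}$ obey a linear recursion with the stable matrix $A_s^{\mathsf T}-\mathbb 1p^{\mathsf T}$, driven by these increments. They are therefore also $O(\mu)$. It follows that $\boldsymbol\psi_{\ell,i}=\boldsymbol x_{s,i}+O(\mu)$, and that $w^o-\boldsymbol x_{s,i}$ satisfies both estimates in Assumption 1(c).

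For each follower, let

$$\boldsymbol d_{k,i}=\boldsymbol w_{k,i}-\sum_sc_{k,i}(s)\,\boldsymbol x_{s,i},$$

and stack these vectors into $\boldsymbol d_i$. From (2), (3), and Assumption 1(b),

$$\boldsymbol d_i=R_i\boldsymbol d_{i-1}+\boldsymbol u_i,\qquad \|\boldsymbol u_i\|_2\le C\mu\,(1+\|\boldsymbol d_{i-1}\|_2),$$

where $R_i$ contains the follower-to-follower weights and $C$ does not depend on $\mu$.

By the spectral condition, products of $n$ consecutive matrices $R_i$ have norm at most $C'\beta^n$ for some $\beta<1$. Thus $\|\boldsymbol d_i\|_2$ is dominated by a solution of $z_i=\beta z_{i-1}+CC'\mu(1+z_{i-1})$. For small $\mu$, this gives $\boldsymbol d_i=O(\mu)$, and so

$$\widetilde{\boldsymbol w}_{k,i}=\sum_sc_{k,i}(s)\,(w^o-\boldsymbol x_{s,i})+O(\mu).$$

The terms of the sum are independent and have means of order $\mu$, so their cross-correlations are $O(\mu^2)$. Squaring and taking expectations proves the lemma.

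## Appendix B: Proof of Lemma 3

Let $C$ be a strongly connected component of followers. Represent each of its in-neighbors in the contracted graph by one link $e$ entering $C$. Let $u(e)$ be the sender of that link and $\alpha_e$ its weight in the averaging rule, so that $\sum_e\alpha_e=1$.

Choose an irreducible left-stochastic matrix $[\theta_{\ell k}]$ supported on the links and self-loops of $C$, with Perron vector $p$. Put $\beta_k=\sum_{e\text{ into }k}\alpha_e/p_k$. For small $\eta>0$, let agent $k\in C$ give weight $\eta\alpha_e/p_k$ to each selected link $e$ into $k$, and weight $(1-\eta\beta_k)\theta_{\ell k}$ to each $\ell\in C$. Doing this in every component defines a fixed convex policy, for which

$$c_k=(1-\eta\beta_k)\sum_{\ell\in C}\theta_{\ell k}c_\ell+\eta\sum_{e\text{ into }k}\frac{\alpha_e}{p_k}c_{u(e)}. \tag{11}$$

Multiplying by $p_k$, summing over $C$, and using $\sum_k\theta_{\ell k}p_k=p_\ell$ gives

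$$\sum_{k\in C}p_k\beta_k\sum_{\ell\in C}\theta_{\ell k}c_\ell=\sum_e\alpha_ec_{u(e)}. \tag{12}$$

Consider any limit point of the collection of probability vectors $c_k$ as $\eta\to0$. By (11) and irreducibility, it is constant on each component. Since $\sum_kp_k\beta_k=1$, equation (12) shows that it satisfies the recursion of the averaging rule. That recursion has a unique solution on an acyclic graph, which proves the claim.

## Appendix C: Proof of Lemma 4

Set

$$x=(g^4N^2\ln N)^{1/3},\qquad b=\frac{gN\ln N}{x},\qquad D=\frac{gN}{x}.$$

Then $x\ge g$ and $bg^2D=x$. We fix weights in two phases, and choose all remaining weights arbitrarily at the end. A node is *served* once the weights already fixed ensure $\|c_v\|^2\le1/g$.

We maintain a residual graph, which is initially the whole graph. Within the two phases, paths and neighbors refer to the residual graph, while *source* always means a source of the original graph. Let $R(v)$ be the set of residual sources upstream of $v$. Call a residual node $v$

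- *small* if $1\le|R(v)|<g$;
- *large* if $|R(v)|\ge g$;
- *rich* if at least $b$ large nodes are upstream of it.

**Phase 1.** Repeat the following round while a rich node exists.

By double counting, some large node $z$ is upstream of at least a fraction $b/N$ of the rich nodes. Choose a large node $h$ upstream of $z$ that has no large in-neighbor. Since $g\ge2$, the node $h$ is not a source. Select in-neighbors of $h$ one at a time until the union $U$ of their sets $R(\cdot)$ has at least $g$ elements. Then $g\le|U|<2g$.

Let $Y$ be the set of nodes upstream of the selected in-neighbors, and let $Z$ be the set of nodes downstream of $h$. These sets are disjoint by acyclicity. No node of $Y$ is large, and the sources in $Y$ are exactly those in $U$.

Use the tree construction of Lemma 2 inside $Y\cup\{h\}$, with equal precisions, to make $c_h$ uniform on $U$. Let each node of $Z\setminus\{h\}$ copy an in-neighbor in $Z$. All nodes of $Z$ are then served. Delete $Y\cup Z$ from the residual graph.

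Consider a node $v$ that survives the round. A path from a source to $v$ cannot meet $Z$, since otherwise $v\in Z$. If it meets $Y$, it starts in $U$. Therefore the round changes $R(v)$ exactly to $R(v)\setminus U$.

Deletions create no new rich nodes, and each round removes at least a fraction $b/N$ of the existing ones. After $n\ge1$ rounds, fewer than $Ne^{-bn/N}$ remain. The number of rounds is thus at most $\lceil x/g\rceil\le2x/g$, and at most $4x$ sources are deleted in total. Consequently, as long as $v$ is in the residual graph, its original number $n_v$ of upstream sources satisfies

$$n_v\le|R(v)|+4x. \tag{13}$$

**Phase 2.** The residual graph is now fixed and has no rich node. Call a source *popular* if it belongs to $R(y)$ for more than $D$ small nodes $y$. There are fewer than $gN/D=x$ popular sources.

Call a small node $y$ *clean* if $R(y)$ contains an unpopular source. A clean node that is not a source has a clean in-neighbor, namely its predecessor on a path from such a source. Let it copy that in-neighbor. By induction, each clean node $y$ has $c_y=e_s$ for some unpopular $s\in R(y)$. Any one basis vector is therefore held by at most $D$ clean nodes.

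Call a large node *wide* if it has at least $gD$ clean in-neighbors. These in-neighbors hold at least $g$ distinct basis vectors, so a wide node is served by averaging $g$ of them. Every other node downstream of a wide node copies an in-neighbor that is also downstream of a wide node, and is served as well. All these nodes are large, so their weights do not conflict with those of the clean nodes.

**Unserved nodes.** We show that every unserved node $v$ has $n_v<6x=n_0$. If $v$ was deleted as a member of some set $Y$, or is a residual node that is not large, then (13) gives $n_v<g+4x\le5x$.

Otherwise $v$ is a large residual node with no wide node upstream. Take an unpopular $s\in R(v)$. A path from $s$ to $v$ begins at a small node and ends at a large one. It therefore contains a link from a clean node $y$, with $s\in R(y)$, to a large node upstream of $v$. There are fewer than $b$ such large nodes. Each has fewer than $gD$ clean in-neighbors, and each of those has fewer than $g$ upstream sources. Adding the popular sources gives

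$$|R(v)|<bg^2D+x=2x.$$

By (13), $n_v<6x$, as required.

## Appendix D: Proof of Theorem 2

**The network.** By Bertrand's postulate, choose a prime $q$ with $10^7B^3L^2\le q\le2\cdot10^7B^3L^2$. Set

$$m=8Lq,\qquad y=\frac{mB}{q}=8LB,\qquad \theta=\frac1{640y}.$$

The leaders are the points of $\mathbb F_q^4$. For each affine plane $P$ there is a relay that listens to the $q^2$ points of $P$.

Every affine line $K$ lies in $\nu=q^2+q+1$ planes, any two of which meet exactly in $K$. Form $\lfloor\nu/m\rfloor\ge\nu/(2m)$ disjoint groups of $m$ of these planes. For each group, create a terminal that listens to its $m$ relays. The number of leaders upstream of a terminal is

$$n=q+m(q^2-q)\ge4Lq^3. \tag{14}$$

The number of lines lies between $q^6$ and $2q^6$. There are at most twice as many planes as lines, and fewer points than lines. Hence terminals make up more than 99% of the agents, and the number of agents is $O(q^7/L)=O(B^{21}L^{13})$. It suffices to show that four fifths of the terminals have loss at least $L$.

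**Step 1: One plane and a random line.** Fix a plane $P$, and let $K$ be uniform among its $q(q+1)$ lines. A given point lies on $K$ with probability $1/q$, and two given points do so with probability $1/(q(q+1))$. Hence, for any vector $u$ on $P$, we have $\mathbb E\,u(K)=u(P)/q$ and

$$\mathbb E\Big|u(K)-\frac{u(P)}q\Big|^2=\frac{\|u\|^2}{q+1}-\frac{|u(P)|^2}{q^2(q+1)}\le\frac{\|u\|^2}q. \tag{15}$$

Let $V_P$ be the subspace of the relay, with orthonormal basis $\{u_a\}$. The *score* of a point $j$ is $\ell_j=\sum_a|u_a(j)|^2$. The scores sum to at most $B$, and $|v(j)|^2\le\ell_j\|v\|^2$ for all $v\in V_P$.

Call $j$ *heavy* for $P$ if $\ell_j\ge\theta$. There are at most $B/\theta$ heavy points. For each heavy $j$, let $\ell^{(j)}$ be the score vector of the subspace obtained by restricting $V_P$ to $P\setminus\{j\}$. Define

$$t=\ell(K),\qquad d=\sum_a\Big|u_a(K)-\frac{u_a(P)}q\Big|^2,\qquad f=\sum_{\text{heavy }j\in K}\ell^{(j)}(K\setminus\{j\}).$$

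Using (15), and the fact that the lines through $j$ partition $P\setminus\{j\}$, we obtain

$$\mathbb E\,t\le\frac Bq,\qquad \mathbb E\,d\le\frac Bq,\qquad \mathbb E f\le\frac{B^2}{\theta q^2}. \tag{16}$$

Call the pair $(P,K)$ *bad* if $t>1/2$ and $K$ contains no heavy point. The total score of the non-heavy points on $K$ has mean at most $B/q\le1/4$. By (15), its variance is at most $\theta B/q$. Chebyshev's inequality gives

$$\Pr\{(P,K)\text{ is bad}\}\le16\theta B/q. \tag{17}$$

**Step 2: A random terminal.** Each incident pair $(P,K)$ is used by at most one terminal, and the number of terminals is at least $1/(2m)$ times the number of incident pairs. So, for a uniformly random terminal, the expected sum over its planes of any quantity in (16) or (17) is at most $2m$ times the stated bound.

The expectations of $\sum t$, $\sum d$, $q\sum f$, and the number of bad pairs are thus at most $2y$, $2y$, $1280y^2B$, and $1/20$, respectively. By Markov's inequality and a union bound, at least four fifths of the terminals have no bad pair and satisfy

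$$\sum_Pt\le40y,\qquad \sum_Pd\le40y,\qquad q\sum_Pf\le25600\,y^2B. \tag{18}$$

Fix such a terminal, with line $K$. By the choice of $q$, each of its planes has $f\le1/2$.

Call a plane of this terminal *exposed* if $t>1/2$. There are at most $80y$ exposed planes, and each has a heavy point on $K$. Choose one such point for each exposed plane, and let $F\subseteq K$ be the set of chosen points. Then $|F|\le80y$.

**Step 3: Weight off the line forces weight on the line.** For a plane $P$ of the terminal and $v\in V_P$, define

$$\Delta_P(v)=\Big(1-\frac1q\Big)v(K\setminus F)-\frac{v(P\setminus K)}q.$$

We bound this quantity in terms of $\|v_{P\setminus K}\|$.

Suppose first that $P$ is not exposed. Then $\|v_K\|^2\le t\|v\|^2$ with $t\le1/2$, so $\|v\|^2\le2\|v_{P\setminus K}\|^2$. Moreover,

$$\Delta_P(v)=\Big(v(K)-\frac{v(P)}q\Big)-\Big(1-\frac1q\Big)v(F).$$

By Cauchy–Schwarz, the two terms have magnitudes at most $\sqrt d\,\|v\|$ and $\sqrt{|F|t}\,\|v\|$. Hence

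$$|\Delta_P(v)|^2\le4(d+|F|t)\,\|v_{P\setminus K}\|^2. \tag{19}$$

Suppose next that $P$ is exposed, with chosen point $j\in F$. The scores $\ell^{(j)}$ give $\|v_{K\setminus\{j\}}\|^2\le f\|v_{P\setminus\{j\}}\|^2$. Since $f\le1/2$, this implies $\|v_{K\setminus\{j\}}\|^2\le2f\|v_{P\setminus K}\|^2$. We also have $|v(K\setminus F)|\le\sqrt q\,\|v_{K\setminus\{j\}}\|$ and $|v(P\setminus K)|\le q\|v_{P\setminus K}\|$. Hence

$$|\Delta_P(v)|^2\le(4qf+2)\,\|v_{P\setminus K}\|^2. \tag{20}$$

Let $\eta_P$ be the coefficient in (19) or (20), whichever applies. By (18),

$$\sum_P\eta_P\le160y+12800y^2+102400y^2B+160y\le115520\cdot64\,L^2B^3\le q. \tag{21}$$

**Step 4: The loss of the terminal.** The terminal uses a vector $c=\sum_Pv^P$, with $v^P\in V_P$, whose entries sum to one. The sets $P\setminus K$ are disjoint, so $\sum_P\|v^P_{P\setminus K}\|^2\le\|c\|^2$. By (19)–(21) and Cauchy–Schwarz,

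$$\Big|\sum_P\Delta_P(v^P)\Big|\le\sqrt q\,\|c\|.$$

On the other hand, $\sum_Pv^P(P\setminus K)=1-c(K)$, and therefore

$$\sum_P\Delta_P(v^P)=c(K\setminus F)+\frac{c(F)}q-\frac1q.$$

Since $|K|=q$, the first two terms on the right together have magnitude at most $\sqrt q\,\|c\|$. It follows that $1/q\le2\sqrt q\,\|c\|$, that is, $\|c\|^2\ge1/(4q^3)$. By (14), the loss $n\|c\|^2$ is at least $L$. This proves the theorem.

## References

[1] B. Ying and A. H. Sayed, "Information exchange and learning dynamics over weakly-connected adaptive networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, 2016. arXiv:1412.1523.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, pp. 311–801, 2014.

[3] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012.

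[4] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part II: Performance analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[5] H. Salami, B. Ying, and A. H. Sayed, "Belief control strategies for interactions over weakly-connected graphs," arXiv:1801.05479.

[6] V. Bala and S. Goyal, "Learning from neighbours," *Rev. Econ. Stud.*, vol. 65, no. 3, 1998.

[7] E. Eyster and M. Rabin, "Extensive imitation is irrational and harmful," *Quart. J. Econ.*, vol. 129, no. 4, 2014.

[8] S. Stolarczyk, M. Bhardwaj, K. E. Bassler, W. J. Ma, and K. Josić, "Loss of information in feedforward social networks," arXiv:1609.09529.

[9] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

[10] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv:2507.09683.

[11] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

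[12] J. T. Fineman, "Nearly work-efficient parallel algorithm for digraph reachability," in *Proc. ACM Symp. Theory of Computing*, 2018.

[13] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, no. 3, 1997.
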